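\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\GLN}{\mathrm{GLN}}
\newcommand{\PolErr}{\mathrm{PolErr}}
\newcommand{\RepErr}{\mathrm{RepErr}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\hN}{\widehat N}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Sublinear Pseudo-Regret\\
for Gated Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
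\maketitle

\begin{abstract}
We give a short, deterministic proof of the theorem of Sezener, Hutter,
Budden, Wang and Veness that the Gated Linear Contextual Bandits (GLCB)
algorithm has sublinear pseudo-regret. The proof has one counting step and one
compactness step. It uses no convergence result for the underlying networks,
and it applies to every sequence of contexts, rewards and learning rates. The
original statement measures regret by the limiting predictions of the
networks. We prove it with a lower limit, which always exists and gives the
same regret whenever the original is defined. A separate example shows that
the limiting predictions themselves can fail to exist.
\end{abstract}

\section{Introduction}

A contextual bandit algorithm must estimate the value of each action and decide
how far to trust its estimates. Count-based methods handle the second task by
adding a bonus that shrinks as an action is tried, as in UCB1~\cite{auer}. The
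GLCB algorithm of Sezener et al.~\cite{glcb} estimates values with Gated Linear
Networks (GLNs)~\cite{gln} and obtains its counts from their gates. Its main
guarantee~\cite[Thm.~5]{glcb} is that the pseudo-regret, measured by the values
that the networks eventually learn, is $o(T)$ with probability one.

The original argument, which is the only one we know of, passes through four
intermediate results. Every action is explored infinitely often at every
relevant gate. A network trained on such data converges. The networks inside
GLCB therefore converge. Finally, actions that are inferior in the limit have
vanishing frequency. The second step is only sketched, and refers for its
proof to the layer-by-layer analysis of learning from i.i.d.\ data
in~\cite[Thm.~1]{gln}.

Other work gives reason to avoid this route. The data that an action receives
are selected by the policy, and a misspecified learner that selects its own
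data need not settle down. Cycles in Bayesian learning were exhibited by
Nyarko~\cite{nyarko} and studied in general by Esponda, Pouzo and
Yamamoto~\cite{epy}. Guo and Xu~\cite{guoxu} give numerical examples of
non-convergence for contextual bandit algorithms such as LinUCB.

In this work we prove the regret theorem without analysing learning at all.
Counting shows that GLCB only logarithmically often plays an action that
\emph{currently} looks bad by a fixed margin. Compactness shows that, after some
time, every action that looks bad \emph{in the limit} also looks bad currently.
Both tools are classical. The first is the deterministic part of the analysis
of UCB1~\cite{auer}; it appears in qualitative form in~\cite[Lem.~4]{glcb},
from which we take the key inequality for pseudocounts. Related pathwise
arguments for index policies are given in~\cite{cowan,krishnamurthy}. The
second is the finite-net argument from the Arzel\`a--Ascoli theorem. Our
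contribution is to show that these two steps suffice. We also show that the
convergence claim on which the original argument rests is false in general.
That counterexample plays no part in our proof of the regret theorem.

\section{Background}

We recall the networks of~\cite{gln} in the form used by~\cite{glcb}. Write
$\sigma(z)=1/(1+e^{-z})$ and $\logit=\sigma^{-1}$, and fix $\eps\in(0,1/2)$ and
$b\ge1$.

\paragraph{Gated Linear Networks.}
A GLN has $U$ units arranged in layers, with one output unit. Unit $u$ has a
fixed gate $g_u:\cX\to\{1,\dots,S\}$ on the context set $\cX$, and one weight
vector for each value of this gate. The \emph{signature} of a context is
$\bg(x)=(g_1(x),\dots,g_U(x))$. We write $M\le S^U$ for the number of signatures
attained on $\cX$, and $\Theta$ for the collection of all weights, each of
which lies in $[-b,b]$.

\paragraph{Prediction and Weight Update.}
The first layer receives a vector $p_0(x)$ with entries in $[\eps,1-\eps]$. It
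consists of a constant bias $\beta\ne1/2$ and the coordinates of $x$, squashed
into this range if necessary. Each later layer receives $\beta$ and the outputs
of the preceding layer. A unit with input $p$, whose gate selects the vector
$w$, outputs
\[
  \hat p=\clip_{[\eps,1-\eps]}\sigma(w\cdot\logit p).
\]
Training on a reward $r\in\{0,1\}$ with learning rate $\eta$ performs the
coordinatewise clipped update
\begin{equation}\label{eq:update}
  w\leftarrow\clip_{[-b,b]}\bigl(w+\eta\,(r-\hat p)\logit p\bigr).
\end{equation}
The output of the network is denoted by $\GLN(x\mid\Theta)$. For a fixed
signature it is a composition of continuous maps, and hence a continuous
function of $(\Theta,p_0)$ on a compact box.

\section{Gated Linear Contextual Bandits}

In round $t$ the agent sees $x_t\in\cX$, plays $a_t$ from a finite set $\cA$,
and receives $r_t\in\{0,1\}$. In~\cite{glcb} the contexts are i.i.d.\ with law
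$P$ and the rewards are Bernoulli with mean $Q(x_t,a_t)$. We call this the
\emph{stochastic setting}. Each action has its own network, and the networks
share their gates. Only the network of $a_t$ is trained in round $t$. We write
$\GLN_a^t(x)$ for the prediction for action $a$ after $t$ rounds.

\paragraph{GLCB Policy.}
Given $C>0$ and a fixed order for breaking ties, GLCB plays $a_t=\pi_t(x_t)$,
where
\begin{equation}\label{eq:policy}
  \pi_t(x)=\arg\max_{a\in\cA}\left\{\GLN_a^{t-1}(x)
     +C\sqrt{\frac{\log t}{\hN_{t-1}(\bg(x),a)}}\right\}.
\end{equation}
The expression in braces is the \emph{index} of $a$. Its second term is the
\emph{bonus}, which is taken to be $+\infty$ when the pseudocount $\hN$ is zero.

\paragraph{Pseudocounts for GLNs.}
For a signature $\bs=(s_1,\dots,s_U)$, let $N_t(\bs,a)$ count the rounds
$\tau\le t$ with $a_\tau=a$ and $\bg(x_\tau)=\bs$. Let $N_t(s_u,a)$ count those
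with $a_\tau=a$ and $g_u(x_\tau)=s_u$. The pseudocount $\hN_t(\bs,a)$ is a
weighted average of the $U$ numbers $N_t(s_u,a)$. Sezener et al.\ use soft-min
weights, and we allow any weights. Each of these numbers is at least
$N_t(\bs,a)$, so, as they observe,
\begin{equation}\label{eq:count}
  \hN_t(\bs,a)\ge N_t(\bs,a).
\end{equation}

\section{Asymptotic Convergence}

This section states the results, and the Appendix proves them. Define the
current and the limiting gap of action $a$ at context $x$ by
\[
  \Delta_t(x,a):=\max_{a'}\GLN_{a'}^{t-1}(x)-\GLN_a^{t-1}(x),
  \qquad
  \Delta_\infty(x,a):=\liminf_{t\to\infty}\Delta_t(x,a).
\]
Both lie in $[0,1]$. The \emph{policy error} is
$\PolErr_t(x):=\Delta_\infty(x,\pi_t(x))$. If the limits
$\GLN_a^\infty(x)=\lim_t\GLN_a^t(x)$ exist and $\tilde\pi(x)$ is an action that
maximizes them, then
\begin{equation}\label{eq:original}
  \PolErr_t(x)=\GLN^\infty_{\tilde\pi(x)}(x)-\GLN^\infty_{\pi_t(x)}(x),
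\end{equation}
which is the definition in~\cite{glcb}.

We start by counting the rounds in which the bonus overrules a substantial gap.

\begin{lemma}[counting lemma]\label{lem:count}
For all $\delta>0$ and $T\ge1$, at most $M|\cA|(1+C^2\delta^{-2}\log T)$ rounds
$t\le T$ satisfy $\Delta_t(x_t,a_t)>\delta$.
\end{lemma}

Passing from current gaps to limiting gaps gives the main theorem.

\begin{theorem}[pseudo-regret / policy error]\label{thm:main}
For every sequence of contexts, rewards and learning rates,
\[
  \Regret(x_{1:T}):=\sum_{t=1}^T\PolErr_t(x_t)=o(T).
\]
Moreover, $\PolErr_t(x_t)$ exceeds any fixed positive threshold in only
$O(\log T)$ of the first $T$ rounds. The implied constants may depend on the
run.
\end{theorem}

By~\eqref{eq:original}, this is the conclusion of~\cite[Thm.~5]{glcb} on every
run for which the regret in that theorem is defined. The context set may be
finite or continuous, and the rewards need not be realizable. For finite $\cX$
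the function $\Delta_\infty$ takes finitely many values, so the regret is even
$O(\log T)$.

Theorem~\ref{thm:main} says that the policy error vanishes in Ces\`aro average
along the observed contexts. One may also hold the context fixed.

\begin{corollary}[policy error at a fixed context]\label{cor:fixed}
In the stochastic setting, with probability one,
$\frac1T\sum_{t\le T}\PolErr_t(x)\to0$ for $P$-almost every $x$.
\end{corollary}

The policy error is used in~\cite[Cor.~7]{glcb} to bound the true regret. The
lower limit serves this purpose equally well. Define the representation error
by $\RepErr(x):=\limsup_t\max_a|Q(x,a)-\GLN_a^t(x)|$, which again agrees
with~\cite{glcb} when the limits exist.

\begin{corollary}[Q-regret]\label{cor:Q}
On every run,
\[
  \sum_{t=1}^T\Bigl(\max_aQ(x_t,a)-Q(x_t,a_t)\Bigr)
  \le o(T)+2\sum_{t=1}^T\RepErr(x_t).
\]
\end{corollary}

It remains to explain why we do not also prove that the limits
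in~\eqref{eq:original} exist. Their existence is asserted in~\cite[Prop.~2 and
Thm.~3]{glcb}, but it can fail.

\begin{proposition}[non-convergence of GLCB]\label{prop:example}
There is a stochastic instance with two actions, two equiprobable contexts and
one-unit networks such that, for every $C>0$, with probability one some
sequence $(\GLN_a^t(x))_{t\ge1}$ has no limit. The instance uses the
initialization and the learning rates of the Bernoulli experiments
in~\cite{glcb}.
\end{proposition}

Thus the regret theorem must either be restricted to runs on which the limits
exist, or be stated with a definition that extends~\eqref{eq:original}.
Theorem~\ref{thm:main} does the latter and implies the former.

\section{Discussion}

The pseudo-regret guarantee for GLCB follows from two features of its design:
pseudocounts dominate the counts of a finite partition, and the networks form
an equicontinuous family on each part. The update rule matters only because it
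keeps the weights bounded. In particular, the guarantee says that the policy
follows its own estimates, and all information about the quality of those
estimates lies in the representation error. We have not addressed the separate
claim~\cite[Thm.~6]{glcb} that this error is small for large networks.
Proposition~\ref{prop:example} concerns one learning-rate schedule and a very
slow oscillation. It leaves open whether other schedules ensure convergence,
and has no bearing on the experiments of~\cite{glcb}.

\begin{thebibliography}{9}

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{glcb}
E.~Sezener, M.~Hutter, D.~Budden, J.~Wang and J.~Veness.
Online learning in contextual bandits using gated linear networks.
\emph{NeurIPS}, 2020. arXiv:2002.11611.

\bibitem{gln}
J.~Veness, T.~Lattimore, A.~Bhoopchand, A.~Grabska-Barwinska, C.~Mattern and
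P.~Toth. Online learning with gated linear networks. arXiv:1712.01897, 2017.

\bibitem{nyarko}
Y.~Nyarko. Learning in mis-specified models and the possibility of cycles.
\emph{Journal of Economic Theory}, 55:416--427, 1991.

\bibitem{epy}
I.~Esponda, D.~Pouzo and Y.~Yamamoto.
Asymptotic behavior of Bayesian learners with misspecified models.
arXiv:1904.08551, 2019.

\bibitem{guoxu}
Y.~Guo and Z.~Xu. Statistical inference for misspecified contextual bandits.
arXiv:2509.06287, 2025.

\bibitem{cowan}
W.~Cowan and M.~N.~Katehakis.
Asymptotic behavior of minimal-exploration allocation policies: almost sure,
arbitrarily slow growing regret. arXiv:1505.02865, 2015.

\bibitem{krishnamurthy}
V.~Krishnamurthy. Why most optimism bandit algorithms have the same regret
analysis: a simple unifying theorem. arXiv:2512.18409, 2025.

\end{thebibliography}

\appendix

\section{Proofs: Asymptotic Convergence}

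The first two proofs below form the entire proof of the main theorem.

\begin{proof}[Proof of Lemma~\ref{lem:count} (counting lemma)]
Fix one of the $M|\cA|$ pairs $(\bs,a)$. Suppose that $k+1\ge2$ of the rounds in
question have $\bg(x_t)=\bs$ and $a_t=a$. In the last of them the pseudocount is
at least $k$, by~\eqref{eq:count}. By~\eqref{eq:policy}, the gap of the chosen
action is at most its bonus. Hence
$\delta<\Delta_t(x_t,a)\le C\sqrt{(\log T)/k}$, and so
$k\le C^2\delta^{-2}\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (pseudo-regret / policy error)]
Fix $\delta>0$. For each signature, the network output is continuous in
$(\Theta,p_0)$ on a compact box, hence uniformly continuous. Divide $\cX$
according to the signature and the position of $p_0(x)$ in a sufficiently fine
finite grid, and choose a point from each nonempty piece. This gives a finite
set $\cY$ in which every $x$ has a representative $y$ with
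\begin{equation}\label{eq:net}
  |\GLN(x\mid\Theta)-\GLN(y\mid\Theta)|\le\delta\qquad\text{for all }\Theta.
\end{equation}
Consequently $|\Delta_t(x,a)-\Delta_t(y,a)|\le2\delta$ for all $a$ and all
finite $t$, and therefore also for $t=\infty$.

Since $\cY\times\cA$ is finite, the definition of the lower limit gives a $t_0$
such that $\Delta_\infty\le\Delta_t+\delta$ on $\cY\times\cA$ for all $t>t_0$.
For such $t$, with $y$ the representative of $x_t$,
\[
  \PolErr_t(x_t)\le\Delta_\infty(y,a_t)+2\delta
  \le\Delta_t(y,a_t)+3\delta\le\Delta_t(x_t,a_t)+5\delta.
\]
By Lemma~\ref{lem:count}, the left side exceeds $6\delta$ in at most
$t_0+O(\log T)$ rounds $t\le T$. It never exceeds $1$, so
$\limsup_T\Regret(x_{1:T})/T\le6\delta$. Now let $\delta\to0$.
\end{proof}

\paragraph{Null sets.}
Convergence is phrased in~\cite{glcb} as holding with probability one for each
fixed $x$ whose signature has positive probability. On an instance where this
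is true, it holds almost surely at the countably many representatives of those
signatures for $\delta=1,\frac12,\frac13,\dots$. By~\eqref{eq:net}, the
predictions are then Cauchy at all such $x$ simultaneously.
So~\eqref{eq:original} applies almost surely at every $x_t$, even for
uncountable $\cX$.

\paragraph{Bounded, continuous rewards.}
For these rewards, \cite{glcb} estimates the value of an action by a fixed
polynomial in the outputs of a finite tree of GLNs. This estimate is bounded,
and is continuous in $(\Theta,p_0)$ for each joint signature of the tree. With
counts taken over all units of the tree, both proofs apply after replacing the
bound $1$ on the gaps by the length of the reward range.

\begin{proof}[Proof of Corollary~\ref{cor:fixed} (policy error at a fixed context)]
Fix $\delta>0$ and put $J_t(x)=\one\{\Delta_t(x,\pi_t(x))>\delta\}$. By
Lemma~\ref{lem:count}, the rounds $2^k\le t<2^{k+1}$ contribute
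$O((k+1)2^{-k})$ to $\sum_tJ_t(x_t)/t$, with a deterministic constant. The
function $J_t$ is determined by the past and $x_t$ is independent of the past,
so
\[
  \E\int\sum_t\frac{J_t(x)}t\,dP(x)=\E\sum_t\frac{J_t(x_t)}t<\infty.
\]
Thus, almost surely, $\sum_tJ_t(x)/t<\infty$ for $P$-almost every $x$, and
Kronecker's lemma gives $\frac1T\sum_{t\le T}J_t(x)\to0$. Taking
$\delta=1,\frac12,\dots$ shows that $\Delta_t(x,\pi_t(x))\to0$ in Ces\`aro
average. Finally, $\PolErr_t(x)\le\Delta_t(x,\pi_t(x))+o(1)$ because $\cA$ is
finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Q} (Q-regret)]
For all $x$, $a$ and $\tau$,
\[
  \max_{a'}Q(x,a')-Q(x,a)
  \le\Delta_\tau(x,a)+2\max_{a'}|Q(x,a')-\GLN_{a'}^{\tau-1}(x)|.
\]
The lower limit of the right side is at most
$\Delta_\infty(x,a)+2\RepErr(x)$. Sum over $(x,a)=(x_t,a_t)$ and apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Proof: Non-convergence of GLCB}

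This appendix proves Proposition~\ref{prop:example}, which none of the
preceding proofs uses. In our instance, an inferior action is explored at the
context where it looks best. Training there reinforces that preference until
one weight reaches its bound, after which a second weight reverses the
preference. This is the familiar mechanism of a relaxation oscillator.

\paragraph{The instance.}
Let $b=50$, $\kappa=1/500$, $\eps=\sigma(-1)$ and $\beta=\sigma(\kappa)$. Thus
$10\kappa b=1$, and logits are clipped to $[-1,1]$. The contexts
$A=(\sigma(8\kappa),\sigma(\kappa))$ and $B=(\sigma(7\kappa),\sigma(3\kappa))$
are equally likely. Their input logits, including the bias, are
\[
  \phi_A=\kappa(1,8,1),\qquad\phi_B=\kappa(1,7,3).
\]
Each network has one unit, with any gate that takes the same value at $A$ and
$B$. The pseudocount of an action is then its number of plays. Weights start at
$1/3$. An action played $n$ times before has learning rate
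$0.1/(1+0.1n)=1/(10+n)$. Action $0$ always pays $1$ and wins ties. Action $1$
pays $1$ at $A$ and $0$ at $B$.

Both actions are played infinitely often, since otherwise one bonus would tend
to infinity and the other to zero. By~\eqref{eq:update}, a reward of $1$ raises
every weight by at least $\kappa\eps\eta$ before clipping, and a reward of $0$
lowers every weight by at least this amount. The learning rates have infinite
sum. Hence the weights of action $0$ reach $(b,b,b)$, after which it predicts
$q:=\sigma(1)$ at both contexts forever.

From now on a \emph{play} means a play of action $1$. Let $n_t$,
$\eta_t=1/(10+n_t)$, $w=(w_0,w_1,w_2)$ and $f_t$ be its count, learning rate,
weights and prediction at the start of round $t$. Let $x_t^*$ maximize $f_t$,
with $x_t^*=A$ in a tie. Let $E_t$ be the event $\pi_t(A)=\pi_t(B)=1$. All of
these are determined by the past.

\paragraph{Two almost sure facts.}
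\begin{enumerate}
\item[(i)] For all large $t$, some round $\tau\in(t,t+\sqrt t\,]$ has
$x_\tau=x_\tau^*$. Indeed, the failure probabilities
$2^{-\lfloor\sqrt t\rfloor}$ are summable, so the Borel--Cantelli lemma applies.
\item[(ii)] The martingale
$Z_T=\sum_{t\le T}\eta_t\one_{E_t}(\one\{x_t=A\}-\one\{x_t=B\})$ converges.
Indeed, the count increases whenever $E_t$ occurs, so the squared increments
sum to at most $\sum_{n\ge0}(10+n)^{-2}$, and $Z$ is bounded in $L^2$.
\end{enumerate}
Fix a run satisfying (i) and (ii). Suppose, for a contradiction, that $f_t(A)$
and $f_t(B)$ both converge. All claims below concern sufficiently late rounds.

\paragraph{Step 1: both limits are at most $\sigma(0.95)$.}
Otherwise $w\cdot\phi_x>9.5\kappa b$ eventually holds at one of the contexts.
Since $w_0,w_1\le b$, in either case $w_2>b/2$. Then
$w\cdot(\phi_A-\phi_B)=\kappa(w_1-2w_2)<0$, so $f_t(B)\ge f_t(A)$ and
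$f_t(B)>1/2$. In particular, $E_t$ holds at every late play at $A$.

Let $S_A(T)$ and $S_B(T)$ be the sums of $\eta_t$ over the plays at $A$ and at
$B$ up to time $T$. We get $Z_T\ge S_A-S_B-O(1)$, so $S_A\le S_B+O(1)$ by (ii).
As $S_A+S_B\to\infty$, it follows that $S_B\to\infty$. A play at $A$ raises
$w_2$ by at most $\kappa\eta_t$. A late play at $B$ lowers it by at least
$\frac32\kappa\eta_t$, with no clipping because $w_2>b/2$. Hence
$w_2\le O(1)+\kappa S_A-\frac32\kappa S_B\to-\infty$, which is impossible.

\paragraph{Step 2: plays occur at an almost best context.}
We show that
\begin{equation}\label{eq:best}
  f_t(x_t)\ge f_t(x_t^*)-o(\eta_t)\qquad\text{at every play.}
\end{equation}
Since $\sigma(1)-\sigma(0.95)\ge0.05\,\sigma'(1)>1/200$, Step 1 implies that a
late play requires a bonus above $1/200$. Thus $n_t=O(\log t)$. Let $G_t$ be the
index of action $1$ at $x_t^*$ minus the index of action $0$. A play occurs
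exactly when $G_t>f_t(x_t^*)-f_t(x_t)$. As $t^{-1/2}=o(\eta_t)$, it suffices to
prove that $G_t\le O(t^{-1/2})$.

In a round without a play, each bonus changes by $O(1/t)$, and so does $G_t$. In
a round with a play, the bonus of action $0$ again changes by $O(1/t)$. The
bonus of action $1$ falls by at least $1/(800n_t)-O(1/t)$, because
$1-\sqrt{n/(n+1)}\ge1/(4n)$ for $n\ge1$. Its predictions change by at most
$66\kappa^2\eta_t/4<10^{-4}/n_t$, because $\sigma$ is $\frac14$-Lipschitz and
$0<\phi_x\cdot\phi_{x'}\le66\kappa^2$. So every late play lowers $G_t$ by at
least $1/(1000n_t)$.

We have $G_t\le0$ infinitely often. Otherwise (i) would give a play in every
late window $(t,t+\sqrt t\,]$, contradicting $n_t=O(\log t)$. Given a late $t$
with $G_t\le0$, take $\tau$ as in (i). Then $G_\tau\le O(t^{-1/2})$. Either
$G_\tau\le0$, or there is a play at $\tau$ and
\[
  G_{\tau+1}\le O(t^{-1/2})-\frac1{1000n_\tau}<0.
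\]
Thus $G$ is again nonpositive within $\sqrt t+1$ rounds, and in between it rises
by at most $O(1/t)$ per round. This proves~\eqref{eq:best}.

\paragraph{Step 3: oscillation.}
By Step 1 the predictions are not clipped from above, and
$w\cdot\phi_A\ge-1$ always holds. Therefore
\[
  H_t:=\logit f_t(A)-\logit f_t(B)
      =\min\{\kappa(w_1-2w_2),\;w\cdot\phi_A+1\}.
\]
This quantity changes only at plays, and it converges by our supposition. Since
$\logit$ is Lipschitz on $[\eps,1-\eps]$, \eqref{eq:best} shows that a play at
$A$ requires $H_t\ge-o(\eta_t)$ and a play at $B$ requires $H_t\le o(\eta_t)$.

Call a play \emph{free} if $|w_1|<b$ after it. A free play moves $w_1$ by some
$d\ge7\kappa\eps\eta_t$, upwards at $A$ and downwards at $B$. The other weights
move weakly in the same direction, and $w_2$ moves by at most $3d/7$. Both terms
of the minimum, and hence $H_t$, therefore move in that direction by at least
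\begin{equation}\label{eq:push}
  \kappa d/7\ge\kappa^2\eps\eta_t.
\end{equation}
This dominates the $o(\eta_t)$ tolerances, so the next play after a late free
play is at the same context. A late streak of plays at $A$ can thus end only
with $w_1=b$, and a late streak at $B$ only with $w_1=-b$.

Every streak does end. An endless streak at $A$ would bring $w$ to $(b,b,b)$,
where $f_t=q$, contrary to Step 1. An endless streak at $B$ would bring $w$ to
$-(b,b,b)$, where $f_t(A)=f_t(B)=\eps$. From then on the plays would be exactly
the rounds in which $E_t$ holds, and all would be at $B$. This gives
$Z_T\to-\infty$, contrary to (ii).

Hence infinitely many streaks at $A$ carry $w_1$ from $-b$ to $b$. In each of
them, the free plays before $w_1$ first reaches $b$ move it by $2b-o(1)$.
By~\eqref{eq:push} they raise $H_t$ by at least $2\kappa b/7-o(1)=1/35-o(1)$.
This contradicts the convergence of $H_t$ and proves
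Proposition~\ref{prop:example}. \qed

\end{document}
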